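# Uniqueness in Large Many-to-one Matching Markets: A Determinant Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Several bandit algorithms for matching markets rely on conditions that force the stable matching to be unique. However, it has not been known how often a many-to-one market has only one stable matching. In this paper, we find the limit law of the entire set of stable matchings in the standard large-market model, with $K$ arms, $N\to\infty$ agents, and correlated preferences drawn from a continuous positive density. The probability of uniqueness converges to $\det(I-P)$, where $P$ is the matrix of diversion ratios between the full arms. The expected number of stable matchings converges to $1/\det(I-P)$. When the determinant is positive, as it is for almost all capacities, the lattice of stable matchings converges to the set of states of Wilson's cycle-popping algorithm. The number of agents with several stable arms then has an explicit compound Poisson limit. When arms have logit preferences, we prove a finite-market version for arbitrary agent preferences and any number of arms, in which the determinant formula is exact. Under full support, the usual uniqueness conditions are exponentially unlikely once two arms are over-demanded.

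## 1 Introduction

Recruitment platforms and school districts assign many agents to a much smaller number of arms, each of which has a capacity. The usual goal is a stable matching (Gale & Shapley, 1962). When agents learn their preferences from bandit feedback, stable matchings also serve as the benchmark for regret (Liu et al., 2020). If there are several, the benchmark is ambiguous, and small regret against one may be linear regret against another.

One line of work removes this ambiguity by assumption, using *Serial Dictatorship* (Sankararaman et al., 2021) or *uniqueness consistency* (Karpov, 2019; Basu et al., 2021). Our starting point is the paper *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions*, cited below as [BL]. It brings this approach to markets with capacities through its $\tilde\alpha$-condition, and motivates it by arguing that uniqueness is common in applications. We ask how common it is, and what replaces it when it fails.

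Existing large-market theory does not decide these questions. Azevedo & Leshno (2016) show that a market with a continuum of agents typically has one stable matching, and that the stable matchings of finite samples converge to it. This shows that $o(N)$ agents have several stable arms. It leaves open whether exact uniqueness has probability near zero, near one, or in between. Sharp counting results, such as those of Pittel (2019), concern one-to-one markets with uniform preferences.

We show that the answer can be read from the demand function $D$, which gives the share of agents choosing each arm as a function of the admission cutoffs. Let $J$ be its Jacobian at the clearing cutoffs, restricted to the full arms. Then

$$\mathbb P(\text{the stable matching is unique})\longrightarrow \frac{\det J}{\prod_k J_{kk}}=\det(I-P).$$

The same matrix determines the limit law of the whole lattice of stable matchings (Theorem 1). The theorem includes markets with exactly as many seats as agents. For logit preferences on the arm side, we give a non-asymptotic version whose error bound has no explicit dependence on the number of arms (Theorem 2). Finally, we derive consequences for uniqueness conditions and for stable regret.

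## 2 Setting

There are $N$ agents and $K$ arms, and arm $k$ has capacity $q_k\ge1$. Agent $j$ has a strict ranking $\succ_j$ of the *options* $[K]\cup\{0\}$, where $0$ means being unmatched. Each arm ranks the agents strictly and finds all of them acceptable.

A matching $m$ assigns an option to each agent and respects capacities. Agent $j$ *waits for* arm $k$ if $k\succ_j m(j)$. The matching is *stable* if no agent prefers $0$ to its assignment, and every arm with a waiting agent is full and ranks all its members above that agent.

Write $m\ge m'$ if every agent weakly prefers $m$. We use two classical facts (Roth & Sotomayor, 1990).

- The stable matchings form a lattice. Its greatest element is the agent-optimal matching $\overline m$. Its least element $\underline m$ is the output of arm-proposing deferred acceptance.
- *(Rural hospitals theorem.)* The unmatched agents, the number of members of each arm, and the members of each non-full arm are the same in all stable matchings.

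Let $S$ be the number of stable matchings and $F_N$ the set of full arms. Let $M$ be the number of agents with $\overline m(j)\ne\underline m(j)$.

**Random markets.** We use the model of Azevedo & Leshno (2016). The number $K$ is fixed and $q_k/N\to s_k>0$. Agents have i.i.d. types $\theta=(\sigma,e)$, where $\sigma$ is a ranking and $e\in[0,1]^K$ is a vector of scores. Arm $k$ prefers agents with larger $e_k$. The type has density $f_\sigma(e)$, with $\sum_\sigma\int f_\sigma=1$. Scores may be correlated with each other and with the ranking.

Given cutoffs $p\in[0,1]^K$, the *demand* $\delta(\theta,p)$ is the type's favourite option in $\{0\}\cup\{l:e_l>p_l\}$. Its *fallback* $\phi_k(\theta,p)$ is its favourite option in this set other than $k$. Put $D_k(p)=\mathbb P(\delta(\theta,p)=k)$.

A vector $p$ *clears the market* if $D_k(p)\le s_k$ for all $k$, with equality when $p_k>0$. Under part (a) of the assumption below there is exactly one such vector $p^*$ (Lemma 2). Arm $k$ is *over-demanded* if $p_k^*>0$. It is *critical* if $p_k^*=0$ and $D_k(p^*)=s_k$. For almost every $s$, no arm is critical.

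**Assumption 1.** *(a) Each $f_\sigma$ is continuous on $[0,1]^K$, and is either identically zero or positive on $(0,1)^K$. (b) If some arm is critical, the nonzero $f_\sigma$ are also positive on the boundary of the cube.*

**Diversion ratios.** For an arm $k$ and an option $l\ne k$, define

$$\lambda_{kl}(p)=\sum_{\sigma:\,k\succ_\sigma l}\int f_\sigma(p_k,e_{-k})\,\mathbf 1\{\phi_k((\sigma,e),p)=l\}\,de_{-k},\qquad \lambda_k=\sum_{l\ne k}\lambda_{kl}.$$

These functions are continuous, with $\partial D_l/\partial p_k=\lambda_{kl}$ and $\partial D_k/\partial p_k=-\lambda_k$. When $\lambda_k(p)>0$, set

$$P_{kl}(p)=\lambda_{kl}(p)/\lambda_k(p),\qquad P_{kk}(p)=0.$$

Among the agents lost by arm $k$ when it raises its cutoff slightly, $P_{kl}(p)$ is the share who go to $l$. For $F\subseteq[K]$, write $P_F(p)$ for the substochastic matrix $(P_{kl}(p))_{k,l\in F}$.

## 3 Algorithm

In this section, we recall the cycle-popping algorithm of Wilson (1996), which generates our limit object. Let $P$ be a substochastic matrix on a finite set $F$, with zero diagonal.

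---

**Algorithm 1** Cycle popping

1. Give each $k\in F$ an infinite stack of cards. All cards are independent. A card of stack $k$ points to $l\in F$ with probability $P_{kl}$, and otherwise points outside $F$.
2. Start in the state $n=0\in\mathbb Z_{\ge0}^F$. In state $n$, the *top card* of stack $k$ is card number $n_k+1$.
3. While the top cards contain a directed cycle, choose one and increase $n_k$ by one for each $k$ on it.

---

Let $\mathcal L(P)$ be the random set of states reachable under some choice of cycles, ordered coordinatewise. When $\det(I-P)>0$, put

$$G=(I-P)^{-1},\qquad \nu=\operatorname{tr}G-|F|.$$

The following facts are known (Wilson, 1996; Cartier & Foata, 1969; Marchal, 2000). Appendix B.2 derives the form we need.

**Proposition 1.** *We have $\mathbb P(|\mathcal L(P)|=1)=\det(I-P)$. If the determinant is zero, almost surely no run stops. If it is positive, almost surely all runs stop in the same state $n^*$, and for $z\in[0,1]^F$,*

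$$\mathbb E|\mathcal L(P)|=\frac1{\det(I-P)},\qquad \mathbb E\prod_k z_k^{n_k^*}=\frac{\det(I-P)}{\det(I-\operatorname{diag}(z)P)}.$$

*In particular, $n_k^*$ is geometric on $\{0,1,\dots\}$ with mean $G_{kk}-1$, and $\mathbb E\sum_k n_k^*=\nu$.*

To compare a market with $\mathcal L(P)$, choose a base $m_0\in\{\overline m,\underline m\}$. For a stable matching $m$ and $k\in F$, let $n_k(m)$ count the agents who are at arm $k$ under $m_0$ but not under $m$.

**Definition 1.** *The stable matchings form a copy of $\mathcal L(P)$ based at $m_0$ if $m\mapsto n(m)$ is a bijection onto $\mathcal L(P)$, and $n(m)\le n(m')$ holds exactly when $m$ lies between $m_0$ and $m'$.*

## 4 Results

### 4.1 The Limit Law

Fix a set $F$ with $\liminf_N\mathbb P(F_N=F)>0$. Such a set always exists along a subsequence. The theorem conditions on $F_N=F$, and in the two main cases this conditioning can be dropped.

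- If no arm is critical, then $F_N$ is the set of over-demanded arms with probability tending to one.
- If the market is *balanced*, meaning that $N=\sum_kq_k$ and every agent ranks $0$ last, then $F_N=[K]$ always.

**Theorem 1.** *(Determinant law) Suppose Assumption 1 holds, and let $P=P_F(p^*)$. Conditionally on $F_N=F$, the following hold as $N\to\infty$.*

*(i) With the convention $1/0=\infty$,*
$$\mathbb P(S=1)\to\det(I-P),\qquad \mathbb E S\to\frac{1}{\det(I-P)}.$$

*(ii) Suppose $\det(I-P)>0$. The market can be coupled with Algorithm 1 so that, with probability tending to one, its stable matchings form a copy of $\mathcal L(P)$ based at $\overline m$. Moreover, $\mathbb EM\to\nu$, and $M$ converges in law to*
$$\sum_{i\ge2}i\,\xi_i,\qquad \xi_i\sim\operatorname{Poisson}\big(\operatorname{tr}(P^i)/i\big)\ \text{independently}.$$

*(iii) If $\det(I-P)=0$, then $S\to\infty$ in probability. This case requires at least two critical arms. In a balanced market it occurs exactly when there are at least two.*

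Thus, for almost all capacities, only a bounded number of agents is affected on average by the choice of stable matching. The number of different stable sets of members of arm $k\in F$ is asymptotically geometric with mean $G_{kk}$. The type distribution enters these laws only through $P$.

**Proof Sketch of Theorem 1.** Start at $\overline m$. List the members of each full arm from the lowest score upwards, and label each member with its fallback. These lists are the stacks. A cycle of top cards is an exchange of the worst members among some arms, and it produces another stable matching. Every stable matching arises from a sequence of such exchanges. We show that the labels become independent with law $P$, and that a transferred agent is unlikely to land near the bottom of its new arm. The complete proof is in Appendix C.

### 4.2 Markets with Any Number of Arms

We now fix arbitrary $N$, $K$, capacities and agent rankings. The arms have independent *logit* rankings with arbitrary weights $w_{jk}>0$. That is, arm $k$ builds its list from the top, choosing each remaining agent $j$ with probability proportional to $w_{jk}$. Equal weights give independent lotteries. Unequal weights can express common values and match-specific values.

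Let $W_k$ be the set of agents waiting for $k$ under $\underline m$. In this subsection, let $F=\{k:W_k\ne\emptyset\}$. For $k,l\in F$, define

$$\pi_{kj}=\frac{w_{jk}\mathbf 1\{j\in W_k\}}{\sum_{i\in W_k}w_{ik}},\qquad P_{kl}=\sum_{j:\,\underline m(j)=l}\pi_{kj},\qquad \rho=\max_{j:\,\underline m(j)\in F}\ \sum_{k\in F}\pi_{kj}.$$

**Theorem 2.** *(Finite markets) Conditionally on $\underline m$, the following hold.*

*(i) The probability that $S=1$ equals $\det(I-P)$.*

*(ii) If $\det(I-P)>0$, there is a coupling under which the stable matchings form a copy of $\mathcal L(P)$ based at $\underline m$, except with probability at most $2\rho\,\nu(1+\nu)$.*

For lotteries, $\rho\le \ell/w$ if each agent finds at most $\ell$ arms acceptable and each nonempty waiting list has at least $w$ agents. If the row sums of $P$ are at most $\gamma<1$ and its entries are at most $\kappa/K$, then $\operatorname{tr}(P^i)\le\kappa\gamma^{i-1}$, and so $\nu\le\kappa\gamma/(1-\gamma)$. With $\ell,\kappa,\gamma$ fixed, the error is $O(1/w)$ however many arms there are.

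### 4.3 Uniqueness Conditions and Regret

We return to the model of Section 2. Uniqueness consistency requires uniqueness to survive the removal of any set of stable pairs, where each agent leaves together with its seat. We read the $\tilde\alpha$-condition and the *Sequential Preference Condition (SPC)* as they are explained in [BL].

**Corollary 1.** *In Theorem 1, suppose that $f_\sigma\not\equiv0$ for every ranking with $0$ last, that at least two arms are over-demanded, and that at most one is critical. Then $0<\det(I-P)<1$. However, Serial Dictatorship, SPC, the $\tilde\alpha$-condition and uniqueness consistency each hold with probability $e^{-\Omega(N)}$.*

These conditions therefore account for an exponentially small part of the event of uniqueness.

Now suppose that agents rank $0$ last, and give them any mean rewards $\mu_{j,k}$ that represent their rankings. Let $\overline R_j(T)$ and $\underline R_j(T)$ be the regrets of agent $j$ against $\overline m$ and $\underline m$. Every learning algorithm satisfies

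$$\overline R_j(T)-\underline R_j(T)=T\big(\mu_{j,\overline m(j)}-\mu_{j,\underline m(j)}\big).$$

The difference is nonzero for exactly $M$ agents, so Theorem 1 gives the following.

**Corollary 2.** *In the setting of Theorem 1(ii), the two regrets coincide for all agents with limiting probability $\det(I-P)$. The expected number of agents for whom they differ tends to the constant $\nu$.*

For example, the $O(NK\log T/\Delta^2)$ agent-pessimal guarantee of Kong & Li (2024), where $\Delta$ is their reward gap, is also an agent-optimal guarantee for all but $\nu+o(1)$ agents in expectation. No uniqueness condition is needed.

## 5 Difficulties and Solutions

**From approximate to exact uniqueness.** Cutoffs typically fluctuate on the scale $N^{-1/2}$, while uniqueness is decided by single agents within about $1/N$ of them. Those agents are selected by a matching that depends on the whole market. We use the fact that a stable matching is agent-optimal exactly when its best waiting agents create no cycle. After conditioning on the matching and on these at most $K$ agents, the remaining types are exactly independent (Lemma 3).

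**From the law to the mean.** Convergence in law does not control $\mathbb ES$, since rare markets may have very many stable matchings. We use an exact identity. If each stable matching is weighted by the determinant at its own cutoffs, the total weight has expectation one (Lemma 4).

**From few arms to many arms.** When $K$ is large, many arms may share their best waiting agent, so the stacks overlap. An overlap matters only if the shared agent moves. We bound the probability of this through the generating function of the removed cards, which avoids a union bound over arms.

## 6 Examples

In these examples, agents rank $0$ last and their rankings are independent of their scores.

**Varying popularity.** Take a balanced market with two arms and independent uniform scores. An agent prefers arm 1 with probability $a\ge s_1$. Then $p^*=(1-s_1/a,\,0)$, and

$$P_{12}=1,\qquad P_{21}=r:=\frac{s_1(1-a)}{a(1-s_1)}.$$

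For $a>s_1$ we obtain $\mathbb P(S=i)\to(1-r)r^{i-1}$. With equal capacities and $a=2/3$, the limiting probability of uniqueness is $1/2$. For $a=s_1$, both arms are critical and $S\to\infty$.

**Varying correlation.** Take two equally popular arms with $s_1=s_2<1/2$, and standard Gaussian scores with correlation $\varrho\in[0,1)$. Rescaling the scores to $[0,1]$ by the arctangent gives Assumption 1. If $x$ is the common Gaussian cutoff, then

$$P_{12}=P_{21}=\frac{t}{2-t},\qquad t=\Phi\Big(-x\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Big).$$

As $\varrho\uparrow1$, the limiting probability of uniqueness tends to $8/9$. At $\varrho=1$, the market is a serial dictatorship and uniqueness is certain. So nearly identical arm preferences do not make uniqueness nearly certain in a large market.

**Varying the number of arms.** Take uniform rankings, independent uniform scores, and equal capacities with total share $\bar s<1$. The common cutoff satisfies $p^K=1-\bar s$, and

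$$\det(I-P)=\beta\Big(1+\frac{1-\beta}{K-1}\Big)^{K-1},\qquad \beta=\frac{K(1-p)p^{K-1}}{1-p^K}.$$

As $K\to\infty$, the reciprocal tends to $e^{b-1}/b$, where $b=x/(e^x-1)$ and $x=-\log(1-\bar s)$. This agrees with the expected number of stable matchings found by Pittel (2019) in unbalanced one-to-one markets.

## 7 Conclusions

We determined how often a large many-to-one market has a unique stable matching, together with the limit law of all its stable matchings. Both are governed by the diversion ratios between full arms. Uniqueness typically has a limiting probability strictly between zero and one, and its failure affects a bounded number of agents on average.

Two cases remain outside our results. We do not treat singular score distributions, such as a single lottery shared by all arms. We also do not determine the growth rate of $S$ when the determinant vanishes.

## References

[BL] *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions.* Manuscript.

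Agarwal, N. & Somaini, P. (2018). Demand analysis using strategic reports. *Econometrica* 86.

Arnosti, N. (2022). A continuum model of stable matching with finite capacities. arXiv:2205.12881.

Ashlagi, I., Kanoria, Y. & Leshno, J. (2017). Unbalanced random matching markets. *J. Political Economy* 125.

Azevedo, E. & Leshno, J. (2016). A supply and demand framework for two-sided matching markets. *J. Political Economy* 124.

Bansal, V., Agrawal, A. & Malhotra, V. (2007). Polynomial time algorithm for an optimal stable assignment with multiple partners. *Theoretical Computer Science* 379.

Basu, S., Sankararaman, K. A. & Sankararaman, A. (2021). Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*.

Cartier, P. & Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements.* Springer.

Gale, D. & Shapley, L. (1962). College admissions and the stability of marriage. *Amer. Math. Monthly* 69.

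Gimbert, H., Mathieu, C. & Mauras, S. (2019). Two-sided matching markets with correlated random preferences. arXiv:1904.03890.

Gutin, G., Neary, P. & Yeo, A. (2021). Unique stable matchings. arXiv:2106.12977.

Immorlica, N. & Mahdian, M. (2005). Marriage, honesty, and stability. *SODA*.

Irving, R. & Leather, P. (1986). The complexity of counting stable marriages. *SIAM J. Computing* 15.

Karpov, A. (2019). A necessary and sufficient condition for uniqueness consistency in the stable marriage matching problem. *Economics Letters* 178.

Knuth, D. (1976). *Mariages stables.* Presses de l'Université de Montréal.

Knuth, D., Motwani, R. & Pittel, B. (1990). Stable husbands. *Random Structures & Algorithms* 1.

Kojima, F. & Pathak, P. (2009). Incentives and stability in large two-sided matching markets. *Amer. Economic Review* 99.

Kong, F. & Li, S. (2024). Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*.

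Liu, L., Mania, H. & Jordan, M. (2020). Competing bandits in matching markets. *AISTATS*.

Lyons, R. & Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.

Marchal, P. (2000). Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electron. Commun. Probab.* 5.

Pittel, B. (2019). On likely solutions of the stable matching problem with unequal numbers of men and women. *Math. Operations Research* 44.

Roth, A. & Peranson, E. (1999). The redesign of the matching market for American physicians. *Amer. Economic Review* 89.

Roth, A. & Sotomayor, M. (1990). *Two-Sided Matching.* Cambridge University Press.

Sandholtz, W. & Tai, A. (2026). Continuity of stable marriage correspondences. arXiv:2610.17460.

Sankararaman, A., Basu, S. & Sankararaman, K. A. (2021). Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *STOC*.

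## A Related Works

Deterministic work describes which preference profiles have a unique stable matching. Karpov (2019) characterizes uniqueness consistency in one-to-one markets, and Gutin et al. (2021) characterize uniqueness itself. The paper [BL] compares sufficient conditions in markets with capacities.

Roth & Peranson (1999) observed that few applicants in the medical match have several stable assignments. Immorlica & Mahdian (2005), Kojima & Pathak (2009) and Ashlagi et al. (2017) prove that the affected fraction of participants vanishes under short lists or imbalance. They follow random rejection chains, an idea going back to Knuth et al. (1990). The algorithm of Ashlagi et al. removes cycles along such a chain, and is a close precursor of our use of cycle popping. Gimbert et al. (2019) study stable partners under weighted random rankings of the kind used in Theorem 2.

The closest results are those of Azevedo & Leshno (2016) and Pittel (2019). The former supply our model and the convergence of cutoffs, of which Lemma 2 is a version. Related work covers fluctuations of cutoffs (Agarwal & Somaini, 2018), finite capacities (Arnosti, 2022) and continuity of stable outcomes (Sandholtz & Tai, 2026). Pittel computes the mean number of stable matchings for uniform one-to-one markets. The conditioning in Lemma 4 is in the spirit of the integral formula of Knuth (1976), on which his work builds.

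Rotations and the cycle-popping identities are classical. To our knowledge, the demand-Jacobian formula for uniqueness, the limit law of the lattice in this model, and the finite-market coupling are new.

## B Analysis of Rotations and Cycle Popping

### B.1 Rotations

Fix a stable matching $m$. The *marginal agent* $b_k$ of a full arm $k$ is its lowest-ranked member. An option $l$ *admits* a non-member $j$ if $l=0$, or $l$ is not full, or $l$ ranks $j$ above $b_l$.

We define two partial maps on the arms.

- For a full arm $k$, let $u(k)$ be the favourite option of $b_k$, other than $k$, that admits it. By stability, $b_k$ prefers $k$ to $u(k)$.
- If some agent waits for $k$, let $j_k$ be the one that $k$ ranks highest, and put $d(k)=m(j_k)$.

The next lemma is a form of the theory of rotations (Irving & Leather, 1986; Bansal et al., 2007).

**Lemma 1.** *(a) If $C$ is a cycle of $u$, moving $b_k$ to $u(k)$ for all $k\in C$ gives a stable matching $m_C<m$. Every stable $m'<m$ satisfies $m'\le m_C$ for some such $C$.*

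*(b) If $C$ is a cycle of $d$, moving $j_k$ to $k$ for all $k\in C$ gives a stable matching $m^C>m$. Every stable $m'>m$ satisfies $m'\ge m^C$ for some such $C$.*

*Proof.* In both operations, each arm of $C$ loses one agent and gains one. For a stable $m'\ne m$, let $A$ be the set of options whose members differ under $m$ and $m'$. By the rural hospitals theorem, $A$ is a nonempty set of full arms, each of which both loses and gains an agent.

(a) Each arm of $C$ replaces its marginal agent by a better one. Suppose $j$ prefers $l$ to $m_C(j)$. Then either $j=b_l$ has just left $l$, or $l$ did not admit $j$ under $m$. In both cases, $l$ is a full arm whose present members all rank above $j$. So $m_C$ is stable.

Let $m'<m$ and $k\in A$. An agent who leaves $k$ waits for it under $m'$. Hence all members of $k$ under $m'$ rank above that agent, and so above $b_k$. In particular, $b_k$ leaves for some $l\in A$. The same observation applied to $l$ shows that $l$ admits $b_k$ under $m$. Therefore $u(k)\succeq_{b_k}l$.

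If $u(k)\notin A$, then $u(k)$ still admits $b_k$ under $m'$ and is strictly preferred to $l$. This contradicts stability. Thus $u$ maps $A$ into itself, and any cycle $C\subseteq A$ satisfies $m'\le m_C$.

(b) Agents only improve, so anyone waiting for $k$ under $m^C$ also waited under $m$. Such an agent ranks below all former members of $k$. If $k\in C$, it also ranks below the new member $j_k$. So $m^C$ is stable.

Let $m'>m$ and $k\in A$. Arm $k$ gains an agent who waited for it under $m$. So $j_k$ exists and ranks at least as high as that agent. Stability of $m'$ gives $m'(j_k)\succeq_{j_k}k\succ_{j_k}m(j_k)$, whence $d(k)\in A$. Thus $d$ maps $A$ into itself, and any cycle $C\subseteq A$ satisfies $m'\ge m^C$. $\square$

Consequently, $m=\underline m$ exactly when $u$ has no cycle, and $m=\overline m$ exactly when $d$ has no cycle. Every stable matching is reached from $\overline m$ by operations (a), and from $\underline m$ by operations (b).

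### B.2 Proof for Proposition 1

We use two published results (Wilson, 1996; Lyons & Peres, 2016, Chapter 4).

- *Matrix-tree theorem.* Independent cards, one from each stack, contain no cycle with probability $\det(I-P)$.
- *Wilson's theorem.* If the Markov chain with transitions $P$ leaves $F$ almost surely from every state, then almost surely all runs of Algorithm 1 stop and remove the same cards.

The hypothesis of Wilson's theorem is equivalent to $\det(I-P)>0$.

The matrix-tree theorem gives the formula for $\mathbb P(|\mathcal L(P)|=1)$. If the determinant is zero, it also shows that almost surely each of the countably many states has a cycle.

Suppose the determinant is positive. For later use, allow cards to carry labels from a finite set, with the label determining where the card points. Whether $n$ is reachable depends only on the first $n_k$ cards of each stack $k$. Call an assignment $h$ of labels to these cards a *heap* if it makes $n$ reachable. Let $w(h)$ be the product of their probabilities.

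The removed cards are $h$ and the final top cards are $t$ exactly when the stacks begin with the heap $h$, followed by the acyclic array $t$. This has probability $w(h)w(t)$. We draw two conclusions.

First, the final top cards are independent of the removed cards. Their law is that of independent cards conditioned to have no cycle.

Second, summing over $h$ and $t$ gives $\sum_h w(h)=1/\det(I-P)$. The left side equals $\sum_n\mathbb P(n\in\mathcal L(P))=\mathbb E|\mathcal L(P)|$.

Now multiply the probability of each label in each stack by a factor in $[0,1]$. Give the missing mass to a new label pointing outside $F$, and call the resulting matrix $P'$. Applying the last identity to $P'$ gives

$$\mathbb E\big[\text{product of the factors of the removed cards}\big]=\frac{\det(I-P)}{\det(I-P')}.\tag{1}$$

Taking $P'=\operatorname{diag}(z)P$ proves the stated generating function. If only $z_k$ differs from one, the rank-one determinant formula reduces it to $[1+(1-z_k)(G_{kk}-1)]^{-1}$. This is the generating function of the claimed geometric law. $\square$

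## C Proof for Theorem 1

We ignore the null event that some scores are zero or tied. A stable matching $m$ has two cutoff vectors.

- The *lower cutoff* $c_k(m)$ is the score of $j_k$ at arm $k$, or zero if nobody waits for $k$.
- The *upper cutoff* $c_k^+(m)$ is the score of $b_k$ at arm $k$, or zero if $k$ is not full.

Every agent satisfies $m(j)=\delta(\theta_j,c(m))$. Every non-marginal agent also satisfies $m(j)=\delta(\theta_j,c^+(m))$. Since $c(m)$ determines $m$,

$$S\le(N+1)^K.\tag{2}$$

### C.1 Locating the Cutoffs

**Lemma 2.** *Under Assumption 1(a), there is exactly one clearing vector $p^*$. For each $\epsilon>0$, with probability $1-e^{-\Omega(N)}$, both cutoff vectors of every stable matching are within $\epsilon$ of $p^*$, and no arm with $D_k(p^*)<s_k$ is full.*

*Proof.* Suppose $p$ and $p'$ both clear the market and $A=\{k:p'_k>p_k\}$ is nonempty. A type that demands an arm of $A$ at $p'$ also does so at $p$. Hence

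$$\sum_{k\in A}s_k=\sum_{k\in A}D_k(p')\le\sum_{k\in A}D_k(p)\le\sum_{k\in A}s_k.\tag{3}$$

Fix $k\in A$. By (3), $D_k(p)=s_k>0$. So some ranking $\sigma$ with $f_\sigma\not\equiv0$ has $k\succ_\sigma0$, and $p_l>0$ for all $l\succ_\sigma k$.

Consider the types with this ranking that satisfy $e_k>p_k$, $e_l<p_l$ for all $l\succ_\sigma k$, and $e_l<p'_l$ for all $l\in A$. They have positive probability. They demand $k$ at $p$ and no arm of $A$ at $p'$. This makes the first inequality in (3) strict, a contradiction. So there is at most one clearing vector.

The continuous function $\psi(p)=\max_k|\min\{p_k,s_k-D_k(p)\}|$ vanishes exactly at clearing vectors. Let $\widehat D$ be the empirical demand. Either cutoff vector $p$ of a stable matching satisfies

$$\psi(p)\le\|\widehat D-D\|_\infty+K/N+\max_k|q_k/N-s_k|.$$

For each ranking, the scores that demand a given arm form a box. The Vapnik–Chervonenkis inequality therefore gives $\mathbb P(\|\widehat D-D\|_\infty>\eta)\le e^{-\Omega(N)}$ for every $\eta>0$.

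Stable matchings always exist, so $\inf\psi=0$, and compactness gives a clearing vector $p^*$. Compactness also bounds $\psi$ away from zero outside each neighbourhood of $p^*$, which proves the claim about cutoffs. The share of agents assigned to arm $k$ is then close to $D_k(p^*)$, which proves the last claim. $\square$

If arm $k$ is critical and only $s_k$ is increased, the same vector clears the market and $k$ ceases to be critical. For each $s_{-k}$, at most one value of $s_k$ therefore makes $k$ critical. This proves that almost every $s$ has no critical arm.

By Lemma 2, the set $F$ of Theorem 1 contains all over-demanded arms, and its other arms are critical. Each $k\in F$ has $D_k(p^*)=s_k>0$. Hence $p_k^*<1$, and Assumption 1 gives $\lambda_k(p^*)>0$. So $P_F(\cdot)$ is defined and continuous near $p^*$.

### C.2 The Market Seen from the Agent-optimal Matching

Call the agents $j_k$ of $\overline m$ *special*, and all other agents *ordinary*. Let $\mathcal H$ consist of $\overline m$, the identities $(j_k)$, the rankings of the special agents, and $c=c(\overline m)$.

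**Lemma 3.** *Given $\mathcal H$, the types are independent. An ordinary agent $j$ has the law of $\theta$ conditioned on $\delta(\theta,c)=\overline m(j)$. A special agent $j$ has this law conditioned further on its ranking, and on $e_k=c_k$ for every $k$ with $j_k=j$.*

*Proof.* Fix a possible value $m$ of $\overline m$ and possible identities $(j_k)$. Then $j_k$ is defined only for arms that are full under $m$. By Lemma 1, the map $k\mapsto m(j_k)$ has no cycle. Put $c_k=e_{j_k,k}$ where $j_k$ is defined, and $c_k=0$ elsewhere.

We claim that these values occur exactly when

$$k\succ_{j_k}m(j_k)\ \text{ whenever $j_k$ is defined},\qquad \delta(\theta_j,c)=m(j)\ \text{ for all }j.\tag{4}$$

Necessity is clear. Conversely, assume (4). No agent prefers $0$ to its assignment. An agent waiting for $k$ has score at most $c_k$ there. This forces $c_k>0$, so $k$ is full, and all its members have scores above $c_k$. Hence $m$ is stable and its best waiting agents are the $j_k$. Its map $d$ has no cycle, so $m=\overline m$.

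Once the rankings of the special agents and the scores $e_{j_k,k}$ are fixed, the types remain independent. Condition (4) then restricts each type separately. This proves the lemma. $\square$

### C.3 Convergence of the Lattice

Fix an integer $L$ and put $h=N^{-1/2}$. By Lemma 2, there is a sequence $\epsilon_N\to0$ such that $\|c-p^*\|_\infty\le\epsilon_N$ with probability tending to one. This remains true given $F_N=F$. Condition on a value of $\mathcal H$ with both properties. The estimates below are uniform over such values.

**Special agents.** Consider a special agent $j$ at an arm $l\in F$, with ranking $\sigma$. Put $B=\{k:j_k=j\}$. Its remaining scores have density proportional to $f_\sigma(c_B,\cdot)$ on the box

$$\{e_l>c_l,\quad e_i\le c_i\text{ for all }i\notin B\text{ with }i\succ_\sigma l\}.$$

If $f_\sigma$ is positive on the closed cube, the density of $e_l$ is at most $\max f_\sigma/((1-c_l)\min f_\sigma)$. Otherwise no arm is critical. The arms $i\succ_\sigma l$, which include those of $B$, are full and so have $p_i^*\in(0,1)$. The normalizing integral then tends to a positive limit.

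In both cases $e_l$ has bounded density. So with probability $1-O(h)$, no special agent at a full arm is within $h$ of that arm's cutoff.

**Ordinary agents.** Each $k\in F$ has at least $q_k-K$ ordinary members. Their scores at $k$ are i.i.d., with density $\lambda_k(x,c_{-k})/D_k(c)$ for $x>c_k$. This density is bounded below on $(c_k,c_k+h)$. With probability $1-o(1)$, at least $L$ of the scores lie in that interval.

Let $b_{k,1},\dots,b_{k,L}$ be the $L$ lowest ordinary members of $k$, in increasing order of score. Condition further on the score of every ordinary member at its own arm. The remaining coordinates of different agents are still independent.

A member of $k$ with score $x\in(c_k,c_k+h)$ has fallback $\phi_k(\theta,c)=l$ with probability

$$P_{kl}(x,c_{-k})=P_{kl}(p^*)+o(1).$$

Its other scores have bounded density, because the normalizing factor $\lambda_k(x,c_{-k})$ is bounded below. So with probability $1-O(h)$, none of them is within $h$ of the corresponding cutoff.

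We can therefore couple the market with Algorithm 1 so that, with probability $1-o(1)$, the following hold for all $k\in F$ and $i\le L$:

1. Agent $b_{k,i}$ is the $i$-th lowest member of $k$, and its score there lies in $(c_k,c_k+h)$.
2. Its score at each arm $l\ne k$ lies outside $[c_l,c_l+h]$.
3. Card $i$ of stack $k$ points to its fallback at $c$.

**Identifying the stable matchings.** Assume properties 1–3. For a reachable state $n$ with all $n_k<L$, obtain $m_n$ from $\overline m$ by moving each $b_{k,i}$ with $i\le n_k$ to its fallback. Since $n$ is reached by removing cycles, every arm keeps its number of members.

By property 2, every newcomer to arm $k$ has score above $c_k+h$ there. So the marginal agent of $k$ under $m_n$ is $b_{k,n_k+1}$, and its score lies in $(c_k,c_k+h)$. By property 2 again, the options admitting this agent are the same as at the cutoffs $c$. Thus the map $u$ of $m_n$ is given by the top cards in state $n$.

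By induction and Lemma 1(a), each $m_n$ is stable, and the rotations available at $m_n$ are exactly the cycles available in state $n$.

Suppose $\det(I-P)>0$ and $\max_k n_k^*<L$. Every stable matching is reached by rotations, so the $m_n$ are all the stable matchings. By construction, $n(m_n)=n$, and $m_n\ge m_{n'}$ exactly when $n\le n'$. They therefore form a copy of $\mathcal L(P)$.

Since $n^*$ is finite almost surely, letting $L\to\infty$ slowly proves the coupling in (ii). Hence $S$ converges in law to $|\mathcal L(P)|$, and $M$ converges in law to $\sum_kn_k^*$. Proposition 1 gives the limit of $\mathbb P(S=1)$. It also gives the Poisson representation, since

$$\frac{\det(I-P)}{\det(I-zP)}=\exp\Big(\sum_{i\ge2}\frac{\operatorname{tr}(P^i)}{i}(z^i-1)\Big).$$

Suppose instead that $\det(I-P)=0$. Then the algorithm never stops, and its first $L-1$ steps exhibit $L$ distinct stable matchings. Thus $S\to\infty$ in probability. This proves both limits in (i) for this case.

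### C.4 Convergence of the Means

**Lemma 4.** *For every $N$ and $F$,*

$$\mathbb E\Big[\mathbf 1\{F_N=F\}\sum_{m\text{ stable}}\det\big(I-P_F(c^+(m))\big)\Big]=\mathbb P(F_N=F).$$

*Proof.* Fix a matching $m$ whose set of full arms is $F$, and a member $b_k$ of each $k\in F$. Condition on $p_k=e_{b_k,k}$ for $k\in F$, and put $p_k=0$ elsewhere. The matching is stable with these marginal agents exactly when:

- every other agent $j$ satisfies $\delta(\theta_j,p)=m(j)$; and
- each $b_k$ prefers $k$ to $\phi_k(\theta_{b_k},p)$.

These conditions restrict each type separately. They have probability zero unless $\lambda_k(p)>0$ for all $k\in F$. Given that they hold, the values $u(k)=\phi_k(\theta_{b_k},p)$ are independent, with laws $P_{k\cdot}(p)$.

By Lemma 1 and the matrix-tree theorem, the conditional probability that $m=\underline m$ is $\det(I-P_F(p))$. Integrate over $p$, and sum over $m$ and $(b_k)$. Exactly one stable matching equals $\underline m$, so the identity follows. $\square$

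Now let $\det(I-P)>0$. All determinants in Lemma 4 lie in $[0,1]$. Outside an event of probability $e^{-\Omega(N)}$, Lemma 2 puts all of them within any fixed distance of $\det(I-P)$. By (2), the exceptional event contributes $o(1)$ both to Lemma 4 and to $\mathbb ES$. Hence

$$\mathbb E[S\mid F_N=F]\to 1/\det(I-P)=\mathbb E|\mathcal L(P)|.$$

Convergence in law together with convergence of the means makes $S$ uniformly integrable. A chain of rotations from $\overline m$ to $\underline m$ has at most $S-1$ steps, each moving at most $K$ agents. So $M\le K(S-1)$ is also uniformly integrable, and its conditional mean tends to $\nu$.

### C.5 When the Determinant Vanishes

If $\det(I-P)=0$, there is a nonempty $A\subseteq F$ with $\sum_{l\in A}P_{kl}=1$ for all $k\in A$. Suppose $A$ contains at most one critical arm. Let $k$ be that arm, or any arm of $A$ if there is none. All other arms of $A$ have positive cutoffs.

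Since $D_k(p^*)>0$, some ranking with nonzero density puts $k$ above $0$, and puts only arms with positive cutoffs above $k$. Consider types with this ranking, with $e_k=p_k^*$, and with $e_l<p_l^*$ for every $l\ne k$ such that $p_l^*>0$. They prefer $k$ to their fallback, which lies outside $A$. By Assumption 1, they contribute positively to $\sum_{l\notin A}\lambda_{kl}(p^*)$. This is a contradiction, so there are at least two critical arms.

Conversely, consider a balanced market with two critical arms. Whichever arm is excluded, another arm has cutoff zero, so the fallback is almost never $0$. Since $F=[K]$, the matrix $P$ is stochastic and $\det(I-P)=0$. This completes the proof of Theorem 1. $\square$

## D Proofs for the Remaining Results

### D.1 Proof for Theorem 2

**The stacks.** Run arm-proposing deferred acceptance in a fixed order, and condition on its transcript. This conditions only on an initial segment of each arm's ranking. The remaining rankings are independent, and each is logit on the agents not yet approached.

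No agent of $W_k$ has received an offer from $k$. So the order of $W_k$ can be generated as the order of first appearance in an i.i.d. sequence with law $\pi_{k\cdot}$. Use this sequence as stack $k$, and let a card labelled $j$ point to $\underline m(j)$. These are the stacks of Algorithm 1. Their law depends on the transcript only through $\underline m$.

The first cards give the map $d$ of $\underline m$. By Lemma 1, $S=1$ exactly when they contain no cycle. The matrix-tree theorem proves (i).

**The coupling.** Let $\det(I-P)>0$. Let $E$ be the event that the removed cards carry distinct labels, none of which appears on a final top card. Assume $E$. For a reachable state $n$, obtain $m_n$ from $\underline m$ by moving to each arm $k$ the agents on its first $n_k$ cards.

Let $j$ be the label of the top card of stack $k$ in state $n$. This card is either removed later or is a final top card. By $E$, agent $j$ has not moved, so it is at $\underline m(j)$ and still waits for $k$.

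Every agent of $W_k$ ranked above $j$ appears earlier in the stack, and so has moved to $k$. No agent outside $W_k$ starts waiting for $k$, since agents only improve. Hence $j$ is the best waiting agent of $k$ under $m_n$. Arms outside $F$ still have no waiting agents.

Thus the top cards give the map $d$ of $m_n$. By induction and Lemma 1(b), the $m_n$ are exactly the stable matchings. Each agent moves at most once, so $n(m_n)=n$, and $m_n\le m_{n'}$ exactly when $n\le n'$. They form a copy of $\mathcal L(P)$ based at $\underline m$.

**The failure probability.** Let $R_j$ count the removed cards labelled $j$. It is zero unless $l=\underline m(j)\in F$. Apply (1) with factor $z$ on the label $j$ and factor one on all other labels. The rank-one determinant formula gives

$$\mathbb E z^{R_j}=\frac1{1+(1-z)a_j},\qquad a_j=\sum_{k\in F}G_{lk}\pi_{kj}.$$

So $R_j$ is geometric with mean $a_j$. It follows that $\mathbb P(R_j\ge1)\le a_j$ and $\mathbb P(R_j\ge2)\le a_j^2$. Also, $\sum_ja_j=\nu$ by Proposition 1.

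The entry $G_{lk}$ is the expected number of visits to $k$ by the chain started at $l$. Hence $G_{lk}\le G_{kk}\le1+\nu$, which gives $a_j\le\rho(1+\nu)$.

If the final top cards contain no cycle, neither do those of the stacks other than $k$. By Appendix B.2, the final top card of stack $k$ therefore has label $j$ with probability at most

$$\pi_{kj}\,\frac{\det(I-P_{F\setminus\{k\}})}{\det(I-P)}=\pi_{kj}G_{kk}.$$

So $j$ appears on some final top card with probability at most $\rho(1+\nu)$. This event is independent of $R_j$. A union bound over agents gives

$$\mathbb P(E^c)\le\sum_j\big(a_j^2+a_j\,\rho(1+\nu)\big)\le2\rho\,\nu(1+\nu).\qquad\square$$

### D.2 Proof for Corollary 1

The determinant is positive by Theorem 1(iii). Let $k$ and $l$ be over-demanded. The rankings that begin with $k,l$ and with $l,k$ show that $P_{kl}P_{lk}>0$. The top cards therefore contain a cycle with positive probability, and $\det(I-P)<1$.

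Fix a small $\epsilon>0$. With probability $1-e^{-\Omega(N)}$, some agent ranks $l$ first and $k$ second, and has $e_l<p_l^*-\epsilon$ and $e_k>p_k^*+\epsilon$. The same holds with $k$ and $l$ exchanged. On the event of Lemma 2, every stable matching assigns these two agents to $k$ and $l$ respectively. Each prefers the other's arm.

Such a pair violates all four conditions.

- *Serial Dictatorship.* The two agents rank $k$ and $l$ oppositely. By stability, the two arms also rank these agents oppositely. So neither side has a common ranking.
- *SPC.* This condition orders the seats so that no agent prefers a seat later than its own. The earlier agent of the pair contradicts this.
- *$\tilde\alpha$-condition.* Its left order arranges the arms so that each agent prefers its stable arm to all later arms. Neither $k$ nor $l$ can come first.
- *Uniqueness consistency.* Remove all other agents and seats. The original assignment of the pair remains stable. The exchanged assignment is also stable, because both agents receive their first choice. $\square$
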